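\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Blind Vote Delegation and the Right to Abstain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether some way of allocating delegated votes beats conventional voting when nobody can tell well-behaving from misbehaving voters. A known number $f$ of misbehaving agents always vote, and a Poisson number of well-behaving agents, with mean $n$, face a voting cost. We allow every allocation rule that treats voters symmetrically, and we compare symmetric equilibria. First, if agents may abstain, no rule has an equilibrium whose winning probability is at least one half and exceeds that of the best conventional equilibrium. This holds for all $n$, $f$ and costs. Second, if agents who do not vote must delegate, delegation can help by acting as a threat. For large elections with fixed $n/f>1$ and costs of order $f^{-1/2}$, we determine the best factor by which the failure probability can be reduced as the scaled cost tends to zero. If delegators choose independently according to a common random popularity vector, an asymptotic gain is possible exactly when $n/f<2+\sqrt5$. Third, we show that a reported numerical advantage of uniform delegation for small $f$ is in fact a disadvantage.
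\end{abstract}

\section{Introduction}

We study how delegated votes should be allocated when voting is costly and some voters want to do harm. In blockchain governance and in anonymous forms of liquid democracy, a delegated vote may end up with an opponent. A designer cannot prevent this, but still has many options. Delegated votes can be spread evenly, capped, allowed to follow popular voters, or handed to a single representative. Each option changes both the count and the incentive to turn out.

\citet{GMSa}, henceforth GMS, introduced a model of this situation and analyzed one rule, under which each delegated vote goes to a uniformly random voter. They report that this rule does worse than conventional voting against a moderate number of misbehaving voters and, based on numerical solutions, better against a small number. This raises a design question. Can any rule that is blind to the voters' types improve on conventional voting, and if so, by how much?

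\medskip\noindent\emph{Set-up and Results}\medskip

We keep the electorate of GMS: $f$ misbehaving voters, with $f$ known, and a Poisson number of well-behaving agents with mean $n$ and voting cost $c$. We replace uniform delegation by an arbitrary \emph{blind rule}. Such a rule may depend on the numbers of voters and delegators and may be tailored to $n$, $f$ and $c$, but it treats all voters alike. The benchmark is the highest probability $q^*$ with which the well-behaving agents win in a symmetric equilibrium of conventional voting. The answer depends on whether agents may abstain.

First, suppose that they may. Then every symmetric equilibrium of every blind rule has a winning probability below $\frac12$ or at most $q^*$ (Theorem~\ref{thm:opt}). The result is exact and covers all parameter values. The exception for winning probabilities below $\frac12$ cannot be removed.

Second, suppose that every agent who does not vote must delegate, as in the formal model of GMS. Let $f\to\infty$ with $n=\rho f$, $\rho>1$, and $c=\kappa/\sqrt f$. As $\kappa\to0$, the best blind rule multiplies the conventional failure probability by
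\[
\sqrt{\min\Big\{\frac{\rho-1}{\rho},\ \frac{\rho^2-1}{4\rho}\Big\}}
\]
(Theorem~\ref{thm:comp}). If delegators must choose independently according to a common random popularity vector, the first entry of the minimum is replaced by $1$. Such rules help in the limit if and only if $\rho<2+\sqrt5$, that is, if the misbehaving share exceeds roughly $19.1\%$. For $\rho<4$ and small $\kappa$, it suffices to give all delegated votes to one random voter.

Third, we return to the uniform rule. In the example of GMS with $n=30$, $c=0.14$ and $f\in\{1,2\}$, we prove that every symmetric equilibrium is strictly worse than $q^*$, which reverses the reported ranking. The same is true for every fixed $f$ and every $c$ below an explicit bound, once $n$ is large (Proposition~\ref{prop:unif}).

\medskip\noindent\emph{Applications}\medskip

Within this model, a community that respects abstention cannot improve a better-than-even chance of a good decision by tuning caps or other anonymous allocation rules. Any such gain from blind delegation requires that delegators would prefer to abstain. A protocol that automatically reassigns unused votes can exploit this, and concentration of delegated votes, usually seen as a defect, then serves to discipline turnout.

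Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} sets out the model. Sections~\ref{sec:opt} and~\ref{sec:comp} treat optional and compulsory delegation, and Section~\ref{sec:concl} lists open questions. Appendix~\ref{app} contains the proofs.

\section{Related Literature}\label{sec:lit}

Costly voting with strategic turnout goes back to \citet{PR}, and Poisson games to \citet{My}. Conventional voting against a fixed lead is analyzed by \citet{GMT}. Our model is that of GMS; see also \citet{GMSc}.

The closest general comparisons take participation as given. \citet{GMSb} show that, with independently drawn preferences, free and capped delegation hurt the ex-ante majority and equal weights are optimal. \citet{GSS} extend the analysis to unequal initial weights. These results do not apply to a fixed opposition. Indeed, Example~1 of \citet{GMSb} shows that delegation can then raise the winning probability at a given turnout. Nor do they account for the response of turnout, which is our subject.

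In information aggregation settings, \citet{KMP} prove that local delegation mechanisms cannot both do no harm and sometimes gain. \citet{Ca} and \citet{St} compare delegation with abstention. In our model all well-behaving agents know the good alternative, and the difficulty is to make them turn out. \citet{GT} derive welfare-optimal voting rules under costly participation and private values. Their designer chooses the outcome as a function of the tally, whereas ours can only move delegated votes.

Our proofs use two established ideas. One is that threshold rules maximize influence, which is a form of the Neyman--Pearson lemma; see \citet{AS} for a voting version. The other is the use of the Erd\H{o}s--Ko--Rado theorem to bound weighted majorities, due to \citet{Li}. Neyman--Pearson compares rules at the same turnout. The main work in Theorem~\ref{thm:opt} is to compare them at the same winning probability, where turnouts differ.

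\section{Model}\label{sec:model}

There are $f\ge1$ misbehaving agents, who always vote for the bad alternative. The number of well-behaving agents is Poisson with mean $n>0$. Each of them gains $1$ if the good alternative wins and pays $c>0$ if she votes. Delegating and abstaining are free. All parameters are commonly known. Let $g(x,y)$ be $1$, $\frac12$ or $0$ according to whether $x>y$, $x=y$ or $x<y$.

A \emph{blind rule} specifies, for every number $m$ of voters and $d$ of delegators, a random vector $X\in[0,\infty)^m$ with $\sum_iX_i\le d$ whose distribution is invariant under permutations. Voter $i$ casts $1+X_i$ votes. With $v$ well-behaving voters, so that $m=v+f$, the good alternative wins with probability
\[
w(v,d)=\E\,g\Big(\sum_{i\le v}(1+X_i),\ \sum_{i>v}(1+X_i)\Big).
\]
Uniform delegation, with or without caps, is blind.

A \emph{popularity rule} is a blind rule of the following form. A permutation-invariant random vector $\theta\in[0,1]^m$ with $\sum_i\theta_i\le1$ is drawn from a distribution that does not depend on $d$. Given $\theta$, each delegated vote independently goes to voter $i$ with probability $\theta_i$, and is lost with the remaining probability. The \emph{uniform rule} has $\theta_i=1/m$. The \emph{single-proxy rule} has $\theta_J=1$ for a uniformly random voter $J$. Delegating in proportion to the votes already held is a P\'olya urn, and thus a popularity rule with Dirichlet $\theta$.

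Under a symmetric strategy, the numbers $V$ of well-behaving voters and $D$ of delegators are independent Poisson variables with means $\lambda$ and $\mu$, where $\lambda+\mu\le n$. The winning probability is $P=P(\lambda,\mu)=\E\,w(V,D)$. An agent regards the others as distributed in the same way \citep{My}. Relative to abstaining, voting therefore pays $\Delta_V-c$ and delegating pays $\Delta_D$, where
\[
\Delta_V=\E[w(V+1,D)-w(V,D)]=\frac{\partial P}{\partial\lambda},\qquad
\Delta_D=\E[w(V,D+1)-w(V,D)]=\frac{\partial P}{\partial\mu}.
\]
In the \emph{optional game} agents vote, delegate or abstain. In the \emph{compulsory game} they vote or delegate, so $\lambda+\mu=n$. An \emph{equilibrium} is a symmetric strategy that uses only best available actions. The game of GMS is the compulsory game with the uniform rule.

Under \emph{conventional voting} agents vote or abstain. Write $p_k(y)=e^{-y}y^k/k!$, and let $\E_y$ and $\Pr_y$ refer to $V$ with mean $y$. The winning probability $Q(y)=\E_y\,g(V,f)$ increases strictly from $0$ to $1$, and the benefit of voting is
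\[
Q'(y)=\tfrac12\big(p_{f-1}(y)+p_f(y)\big).
\]
A turnout $y\in[0,n]$ is an equilibrium if $y>0$ implies $Q'(y)\ge c$ and $y<n$ implies $Q'(y)\le c$. Let $q^*$ be the largest equilibrium value of $Q$. The largest $y\le n$ with $Q'(y)\ge c$, if there is one, is an equilibrium. Hence
\begin{equation}\label{eq:bench}
y\le n\ \text{ and }\ Q'(y)\ge c\quad\Longrightarrow\quad q^*\ge Q(y),
\end{equation}
and the conclusion is strict if both hypotheses are strict.

\section{Optional Delegation}\label{sec:opt}

\subsection{Main Result}

We begin with the limits that blindness imposes. Let $u^*(v)=v/(v+f)$ for $v\le f$ and $u^*(v)=1$ for $v>f$.

\begin{lemma}\label{lem:ekr}
Every blind rule satisfies $g(v,f+d)\le w(v,d)\le\min\{g(v+d,f),\,u^*(v)\}$.
\end{lemma}

Thus a blind rule may let outnumbered well-behaving voters win, but no more often than a random dictator would. The next lemma shows that this freedom cannot strengthen the incentive to vote.

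\begin{lemma}\label{lem:slope}
Let $0\le u\le u^*$ and $\lambda>0$. If $\E_\lambda u(V)=Q(y_0)\ge\frac12$, then
\[
\E_\lambda[u(V+1)-u(V)]\le Q'(y_0).
\]
\end{lemma}

\begin{theorem}\label{thm:opt}
Fix any $n$, $f$, $c$ and any blind rule. Every equilibrium of the optional game with $P\ge\frac12$ satisfies $P\le q^*$. The same holds for every equilibrium of the compulsory game with $P\ge\frac12$ and $\Delta_D\ge0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app} for both lemmas and the theorem.
\end{proof}

The intuition is as follows. An agent who may abstain votes only if the winning probability rises with turnout at a rate of at least $c$. Among all blind rules and turnouts that deliver a given winning probability of at least $\frac12$, conventional voting makes this rate largest. Whatever a blind rule sustains, conventional voting therefore sustains with incentives to spare. Discarding all delegated votes is itself a blind rule, so it is an optimal one whenever $q^*\ge\frac12$.

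\subsection{Low Winning Probabilities}

The condition $P\ge\frac12$ cannot be dropped. Take $f=2$, $c=0.3$ and $n\ge4$. Since $\max Q'=Q'(\sqrt2)<0.294$, we have $q^*=0$. Under the single-proxy rule, at $(\lambda,\mu)=(0,n)$ we have $P=\Delta_D=0$ and
\[
\Delta_V=\tfrac13\big(1-e^{-n}(1+n/2)\big)>0.31 .
\]
So $P-c\lambda$ has a positive maximum on the triangle $\lambda,\mu\ge0$, $\lambda+\mu\le n$. The first-order conditions at a maximizer are the equilibrium conditions of the optional game. This gives an equilibrium with $P>0$, which by Theorem~\ref{thm:opt} has $P<\frac12$.

\section{Compulsory Delegation}\label{sec:comp}

\subsection{The Best Rules in Large Elections}

Without abstention, the benefit of voting is $\Delta_V-\Delta_D$, and a designer can raise it by making delegation harmful. To measure the possible gain, fix $\rho>1$ and set $n=\rho f$ and $c=\kappa/\sqrt f$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $0<\kappa<\varphi(0)$ define
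\[
\psi(\kappa)=\Phi(-z),\qquad\text{where } z>0 \text{ and } \varphi(z)=\kappa .
\]
The function $Q'$ decreases on $[f,\infty)$. Moreover, $\sqrt f\,Q'(f+z\sqrt f)\to\varphi(z)$ and $Q(f+z\sqrt f)\to\Phi(z)$ as $f\to\infty$. Hence the conventional failure probability $1-q^*$ tends to $\psi(\kappa)$.

Let $\mathcal C$ be the class of blind rules or the class of popularity rules. For each $f$, take the infimum of $1-P$ over all rules in $\mathcal C$ and all equilibria of the compulsory game. Let $L_{\mathcal C}(\rho,\kappa)$ be the lower limit of this infimum as $f\to\infty$. Put
\[
K_{\rm blind}=\max\Big\{\frac{\rho}{\rho-1},\frac{4\rho}{\rho^2-1}\Big\},\qquad
K_{\rm pop}=\max\Big\{1,\frac{4\rho}{\rho^2-1}\Big\}.
\]

\begin{theorem}\label{thm:comp}
Let $\rho>1$. For both classes $\mathcal C$:
\begin{itemize}
\item[(i)] $L_{\mathcal C}(\rho,\kappa)\ge\psi(\kappa/\sqrt{K_{\mathcal C}})$ for every $0<\kappa<\varphi(0)$.
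\item[(ii)] $L_{\mathcal C}(\rho,\kappa)/\psi(\kappa)\to1/\sqrt{K_{\mathcal C}}$ as $\kappa\to0$. Rules that never lose a vote suffice to approach this limit.
\end{itemize}
In particular, $L_{\rm pop}(\rho,\kappa)<\psi(\kappa)$ for some $\kappa\in(0,\varphi(0))$ if and only if $\rho<2+\sqrt5$. Furthermore:
\begin{itemize}
\item[(iii)] If $\kappa'=\kappa(\rho+3)\sqrt\rho/4<\varphi(0)$, the single-proxy rule has equilibria whose failure probabilities tend to $2\psi(\kappa')/(\rho+3)$. The ratio of this limit to $\psi(\kappa)$ tends to $\sqrt\rho/2$ as $\kappa\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

For small $\kappa$, what matters is how sharply the outcome can respond to one agent's decision. Conventional voting responds to $V$ near $V=f$, with precision $1/f$. A rule that may hand all delegated votes to an opponent moves the critical event to $V=f+D$. There $\lambda\approx(n+f)/2$ and $\mu\approx(n-f)/2$. The outcome can now respond to both $V$ and $D$, with precision up to $1/\lambda+1/\mu$. This exceeds $1/f$ exactly when $\rho^2-4\rho-1<0$. A general blind rule can also impose a quota on $D$ directly, which helps for every $\rho$ when $\kappa$ is small.

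Table~\ref{tab} shows the limiting ratios. Gains also occur at moderate costs. For $\rho=2$ and $\kappa=0.1$, the single-proxy rule lowers the limiting failure probability from about $4.8\%$ to about $4.0\%$.

\begin{table}[htbp]
\centering
\begin{tabular}{l|ccccc}
\hline\hline
$\rho=n/f$ & 1.5 & 2 & 3 & 4 & 5\\ \hline
Best blind rule & 0.46 & 0.61 & 0.82 & 0.87 & 0.89\\
Best popularity rule & 0.46 & 0.61 & 0.82 & 0.97 & 1\\
Single-proxy equilibrium in (iii) & 0.61 & 0.71 & 0.87 & 1 & 1.12\\ \hline
\end{tabular}
\caption{Failure probability relative to conventional voting, as $f\to\infty$ and then $\kappa\to0$.}\label{tab}
\end{table}

\subsection{The Uniform Rule}

GMS do not offer abstention in their delegation game, on the grounds that it is dominated in equilibrium. Wherever this is so, Theorem~\ref{thm:opt} applies. It is not always so. For $f=1$ and $(\lambda,\mu)=(n,0)$, the uniform rule has $\Delta_V=Q'(n)$ and $\Delta_D=-n^2e^{-n}/12$. For $Q'(n)<c\le Q'(n)+n^2e^{-n}/12$, full turnout is thus an equilibrium with delegation but not with conventional voting, and delegation helps. The next result confines such gains to high turnout.

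\begin{proposition}\label{prop:unif}
Consider the compulsory game with the uniform rule, and let $c\le Q'(f+\frac32)$. Every equilibrium with $\mu\ge\lambda+3f+6$ has $P<q^*$. These assumptions hold for all equilibria in each of the following cases:
\begin{itemize}
\item[(i)] $f$ and $c\le Q'(f+\frac32)$ are fixed and $n$ is sufficiently large;
\item[(ii)] $n=30$, $c=0.14$ and $f\in\{1,2\}$.
\end{itemize}
\end{proposition}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Case (ii) consists of the rows of Tables~1 and~2 in GMS in which the best delegation equilibrium comes out ahead. Their approximate values are $0.84$ against $0.80$ for $f=1$ and $0.76$ against $0.74$ for $f=2$. Solving $Q'(y)=0.14$ gives $y\approx2.54$ and $y\approx3.57$, so $q^*\approx0.82$ and $q^*\approx0.78$. By Proposition~\ref{prop:unif}, delegation lies strictly below $q^*$ in both rows.

\section{Conclusion}\label{sec:concl}

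Against a known number of misbehaving voters, blind delegation can improve on conventional voting, at winning probabilities of at least one half, only by making delegation worse than abstention. When abstention is ruled out, we have found the exact value of this threat in large elections with small scaled costs.

Several questions remain. We have not determined $L_{\mathcal C}(\rho,\kappa)$ for every fixed $\kappa$. We have compared winning probabilities rather than welfare net of voting costs, and the threat rules of Section~\ref{sec:comp} work by raising turnout. Finally, the proof of Theorem~\ref{thm:opt} uses that $f$ is known, and we do not claim that the result extends to a random number of misbehaving voters.

\appendix
\section{Proofs}\label{app}

We use three standard facts about the Poisson distribution. First, for bounded $u$ and $y>0$,
\begin{equation}\label{eq:score}
\E_y[u(V+1)-u(V)]=\E_y[u(V)(V/y-1)].
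\end{equation}
Second, for integers $k\ge1$ we have $\frac12=\Pr_k(V<k)+\vartheta_kp_k(k)$ with $\frac13<\vartheta_k<\frac12$. This is Ramanujan's inequality, proved by Szeg\H{o} and Watson; see \citet{Ch}. Taking $k=f$ and $k=f+1$ gives
\begin{equation}\label{eq:ram}
Q(f)<\tfrac12<Q(f+1).
\end{equation}
Third,
\begin{equation}\label{eq:mode}
p_j(y)\le(2ey)^{-1/2}\quad\text{for all }j\ge0,\ y>0.
\end{equation}
Indeed, $\sqrt y\,p_j(y)$ is maximal at $y=j+\frac12$. The maximum $b_j$ satisfies $b_0=(2e)^{-1/2}$ and $\log(b_{j+1}/b_j)=\int_{j+1/2}^{j+3/2}\log t\,dt-\log(j+1)\le0$.

\begin{proof}[Proof of Lemma~\ref{lem:ekr}]
Each side keeps its own votes and receives at most $d$ more, which gives the bounds involving $g$. Symmetry gives $w(f,d)=\frac12$, and clearly $w(0,d)=0$.

Let $1\le v<f$ and fix $X$. Consider the $v$-element sets of voters that hold at least half of all votes. Two such sets cannot be disjoint, because they would leave out a voter, who holds at least one vote. The theorem of \citet{EKR} states that, for $m\ge2v$, a pairwise intersecting family contains at most a fraction $v/m$ of all $v$-element subsets of an $m$-element set. By permutation invariance, we may take the well-behaving voters to be a uniformly random $v$-element set. Hence $w(v,d)\le v/(v+f)$.
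\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
\textbf{Step 1: Linearization.} We have $Q'(y)=e^{-y}y^{f-1}(y+f)/(2\,f!)$. Thus $Q''=(s(y)-1)Q'$, where
\[
s(y)=\frac{f-1}{y}+\frac1{y+f}
\]
is positive and decreasing. Put $s=s(y_0)$. By \eqref{eq:ram}, $y_0>f$, so $0<s\le1-\frac1{2f}$. Define
\[
G(y)=Q'(y)+(1-s)Q(y)=\E_y[g(V,f)(V/y-s)].
\]
Since $G'(y)=(s(y)-s)Q'(y)$, the maximum of $G$ is $G(y_0)$. By \eqref{eq:score} and $\E_\lambda u(V)=Q(y_0)$, the lemma is equivalent to $S\le G(y_0)$, where
\[
S=\E_\lambda[u(V)(V/\lambda-s)].
\]
It therefore suffices to find some $y$ with $S\le G(y)$.

\textbf{Step 2: The case $\lambda s\ge f$.} Let $y=f/s\le\lambda$. Keep each of the $V$ voters independently with probability $y/\lambda$. The number $V'$ of those kept is Poisson with mean $y$, and $\E[V'/y\mid V]=V/\lambda$. By Jensen's inequality,
\[
S\le\E(V/\lambda-s)_+\le\E(V'/y-s)_+=G(y).
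\]

\textbf{Step 3: Reduction of the case $\lambda s<f$.} Let $a=(f-1)/(2f-1)$. Let $\bar u(v)$ equal $a$, $\frac12$ and $1$ for $v<f$, $v=f$ and $v>f$, respectively, so that $u\le\bar u$. The continuous function
\[
H(y)=\E_y[\bar u(V)(V/y-s)_+]
\]
satisfies $S\le H(\lambda)$, and $H(y)=G(y)$ whenever $f-1\le ys\le f$. We are done if $\lambda s\ge f-1$. Otherwise $f\ge2$, and it suffices to show that $H$ is nondecreasing on $[\lambda,(f-1)/s]$.

Take $y$ in this interval with $ys=j+x$, where $0\le j\le f-2$ is an integer and $0<x<1$. Write $p_k=p_k(y)$ and $r=f-j\ge2$. The function $T_k(y)=\sum_{v\ge k}(v/y-s)p_v$ has derivative $p_{k-1}((k-1)/y-s)$. Near $y$ we have $H=aT_{j+1}+(\frac12-a)T_f+\frac12T_{f+1}$, so
\[
yH'(y)=-axp_j+(\tfrac12-a)(f-1-ys)p_{f-1}+\tfrac12(r-x)p_f .
\]
The middle term is nonnegative. It remains to prove
\begin{equation}\label{eq:goal}
(r-x)\,p_f\ge2ax\,p_j .
\end{equation}
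If $y\ge f$, then $p_f\ge p_j$, and \eqref{eq:goal} follows from $r-x\ge1\ge2ax$. From now on let $z=f-y>0$.

\textbf{Step 4: A lower bound on $p_f$.} Since $u^*$ is nondecreasing and $y\ge\lambda$, we have $\E_yu^*(V)\ge\frac12$. This is the first inequality in
\[
\Pr\nolimits_y(V>f)\ge\E_y\frac{(f-V)_+}{V+f}\ge\frac z{y+f},
\]
and the second is Jensen's inequality. Also, $\Pr_y(V>f)\le p_f\sum_{i\ge1}(y/(f+1))^i=p_f\,y/(z+1)$. Hence
\begin{equation}\label{eq:pf}
p_f\ge\frac{z(z+1)}{y(y+f)} .
\end{equation}

\textbf{Step 5: The case $r=2$.} Here \eqref{eq:goal} reads $(2-x)y^2\ge2axf(f-1)$.

Let $f=2$. If $y\le1.2$, then \eqref{eq:pf} gives $p_2\ge\frac38$, which contradicts $p_2\le2e^{-2}$. So $y^2>1.44>\frac43=2af(f-1)$, as required.

Let $f\ge3$. Then $(f-2+x)/(f-1)\ge(1+x)/2\ge\sqrt x$. Using $s\le1-\frac1{2f}$, we obtain
\[
y^2=\frac{(f-2+x)^2}{s^2}\ge x(f-1)^2\frac{4f^2}{(2f-1)^2}\ge2axf(f-1).
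\]

\textbf{Step 6: The case $r\ge3$.} Now $f\ge3$ and $r-x=f-ys\ge M:=\max\{2,z\}$. It suffices to show $Mp_f\ge p_j$. With $\zeta=z+\frac12$,
\[
\log\frac{p_j}{p_f}=\sum_{i=0}^{r-1}\log\frac{f-i}{y}\le\sum_{i=0}^{r-1}\frac{z-i}{y}=\frac{r(2\zeta-r)}{2y}\le\frac{\zeta^2}{2y}.
\]
If $\zeta^2\le4y/3$, this is at most $\frac23<\log2$, and we are done. Otherwise $y<\frac34\zeta^2$, and $3\le f<\frac34\zeta^2+\zeta-\frac12$ forces $\zeta>1.59$. We have $M\ge\frac45\zeta$ and $y+f=2y+\zeta-\frac12$. So \eqref{eq:mode} and \eqref{eq:pf} give
\[
\frac{Mp_f}{p_j}\ge\frac{\frac45\zeta(\zeta^2-\frac14)\sqrt{2e}}{\sqrt y\,(2y+\zeta-\frac12)}
\ge\frac{2.15\,(\zeta^2-\frac14)}{\frac32\zeta^2+\zeta-\frac12},
\]
where we used $\frac85\sqrt{2e/3}>2.15$. The last fraction is at least $1$, because $0.65\zeta^2-\zeta-0.0375>0$ for $\zeta\ge1.59$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Since $w(0,d)=0$, we have $P<1$, and $P\ge\frac12$ implies $\lambda>0$. Voting is therefore a best action. In the optional game this gives $\Delta_V\ge c$. In the compulsory game it gives $\Delta_V\ge c+\Delta_D\ge c$.

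Define $y_0$ by $Q(y_0)=P$. Lemma~\ref{lem:ekr} gives $P\le\E\,g(V+D,f)=Q(\lambda+\mu)$, so $y_0\le n$. It also shows that $u(v)=\E\,w(v,D)$ satisfies $0\le u\le u^*$. By Lemma~\ref{lem:slope}, $Q'(y_0)\ge\Delta_V\ge c$. Now \eqref{eq:bench} yields $q^*\ge P$.
\end{proof}

For the remaining proofs we need the value of a delegated vote under a popularity rule. Condition on $V$ and $\theta$. The numbers of votes delegated to misbehaving and to well-behaving voters are independent Poisson variables, with means $\mu_-$ and $\mu_+$, say. Let $Y$ be the first number minus the second, and put
\[
k=V-f,\qquad \nu=\mu_--\mu_+,\qquad \tau^2=\mu_-+\mu_+\le\mu,\qquad t_j=\Pr(Y=j\mid V,\theta).
\]
The conditional failure probability is $\Lambda=\sum_{j>k}t_j+\frac12t_k$.

\begin{lemma}\label{lem:del}
Under a popularity rule with $\mu>0$, we have $\Delta_D=-\E[(k+\nu)t_k]/(2\mu)$.
\end{lemma}

\begin{proof}
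An additional delegated vote raises $Y$ by one with probability $\mu_-/\mu$ and lowers it by one with probability $\mu_+/\mu$. It thus changes $\Lambda$ by
\[
\frac{\mu_-(t_{k-1}+t_k)-\mu_+(t_k+t_{k+1})}{2\mu}.
\]
The identity $jp_j(y)=yp_{j-1}(y)$, applied to both Poisson variables, gives
\begin{equation}\label{eq:rec}
kt_k=\mu_-t_{k-1}-\mu_+t_{k+1}.
\end{equation}
Substituting this and taking expectations proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
\textbf{Step 1: Location of equilibria.} To prove (i), take a sequence of rules in $\mathcal C$ and equilibria with $f\to\infty$. Passing to a subsequence, assume $1-P\to L$ and $\lambda/f\to x$. Since $\psi<\frac12$, we may assume $L<\frac12$. If $x<1$, Lemma~\ref{lem:ekr} gives $1-L\le x/(1+x)<\frac12$, a contradiction. So $x\ge1$ and voting is a best action. By Lemma~\ref{lem:ekr},
\begin{equation}\label{eq:crude}
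c\le\Delta_V-\Delta_D\le\E[1-w(V,D+1)]\le\Pr(V\le f+D+1).
\end{equation}
If $x>(\rho+1)/2$, the right-hand side is $O(1/f)$ by Chebyshev's inequality, which contradicts $c=\kappa/\sqrt f$. Hence $1\le x\le(\rho+1)/2$, and $\mu/f\to\rho-x>0$.

In Steps 2 and 3 we find events $E_f$ of probability $1-P$ and random variables $S_f$ with bounded second moments such that
\begin{equation}\label{eq:np}
\kappa\le\E[S_f\mathbf 1_{E_f}]+o(1),\qquad S_f\Rightarrow N(0,\sigma^2),\qquad\sigma^2\le K_{\mathcal C}.
\end{equation}

\textbf{Step 2: Blind rules.} Let $E_f$ be the event that the bad alternative wins, and let $S_f=\sqrt f\,(D/\mu-V/\lambda)$. Applying \eqref{eq:score} to $V$ and to $D$ gives $\sqrt f(\Delta_V-\Delta_D)=\E[S_f\mathbf 1_{E_f}]$. The limiting variance is
\[
\sigma^2=\frac1x+\frac1{\rho-x}.
\]
This is convex in $x$. Its values at $x=1$ and $x=(\rho+1)/2$ are $\rho/(\rho-1)$ and $4\rho/(\rho^2-1)$, so \eqref{eq:np} holds.

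\textbf{Step 3: Popularity rules.} Let $I=\varphi\circ\Phi^{-1}$, extended continuously to $[0,1]$. The conditional characteristic function of $Y$ is $\exp(\tau^2(\cos\omega-1)+i\nu\sin\omega)$. On $[-\pi,\pi]$ its modulus is at most $\exp(-2\tau^2\omega^2/\pi^2)$, and $|\nu|\le\tau^2$. The local and ordinary central limit theorems therefore hold uniformly in $\nu$ and $k$ as $\tau\to\infty$:
\[
\tau t_k=\varphi\Big(\frac{\nu-k}{\tau}\Big)+o(1),\qquad\Lambda=\Phi\Big(\frac{\nu-k}\tau\Big)+o(1).
\]
In particular, $\tau t_k=I(\Lambda)+o(1)$. We claim that, uniformly in $V$ and $\theta$,
\begin{equation}\label{eq:claim}
\tfrac12(k+\nu)t_k\le\sqrt{k_+}\,\big(I(\Lambda)+\varepsilon_f\big)+O(f^{1/4}),
\end{equation}
where $k_+=\max\{k,0\}$ and $0\le\varepsilon_f\to0$. If $\tau^2\le f^{1/4}$, the left-hand side is at most $\tau^2$ by \eqref{eq:rec}. Otherwise write $\frac12(k+\nu)=\min\{k,\nu\}+\frac12|k-\nu|$. We have $\min\{k,\nu\}\le\sqrt{k_+}\,\tau$. Moreover, $(k-\nu)^2t_k\le\tau^2$, so $|k-\nu|t_k\le\tau\sqrt{t_k}=O(\sqrt\tau)=O(f^{1/4})$. This proves \eqref{eq:claim}.

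Since $\sqrt{k_+/f}\to\sqrt{x-1}$ in mean, Lemma~\ref{lem:del} and \eqref{eq:claim} give
\[
-\sqrt f\,\Delta_D\le b\,\E I(\Lambda)+o(1),\qquad b=\frac{\sqrt{x-1}}{\rho-x}.
\]
By \eqref{eq:score}, $\Delta_V=\E[\Lambda(1-V/\lambda)]$. Let $Z$ be an independent standard normal variable, and let $E_f=\{Z>-\Phi^{-1}(\Lambda)\}$. Given $V$ and $\theta$, this event has probability $\Lambda$, and $Z\mathbf 1_{E_f}$ has mean $I(\Lambda)$. So the first two parts of \eqref{eq:np} hold with $S_f=\sqrt f(1-V/\lambda)+bZ$ and
\[
\sigma^2=\frac1x+\frac{x-1}{(\rho-x)^2}.
\]
This is convex on $[1,(\rho+1)/2]$, with endpoint values $1$ and $4\rho/(\rho^2-1)$. Hence $\sigma^2\le K_{\rm pop}$.

\textbf{Step 4: Proof of (i).} Write $K=K_{\mathcal C}$, and choose $z>0$ with $\varphi(z)=\kappa/\sqrt K$. Put $t=z\sqrt K$. Since $(S_f-t)\mathbf 1_{E_f}\le(S_f-t)_+$, passing to the limit in \eqref{eq:np} gives
\[
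\kappa-tL\le\E(\sigma Z-t)_+\le\sqrt K\,\E(Z-z)_+=\kappa-t\,\Phi(-z).
\]
Thus $L\ge\Phi(-z)=\psi(\kappa/\sqrt K)$.

\textbf{Step 5: Three rules.} Fix $x\in(1,(\rho+1)/2]$, and let $\lambda_0=xf$ and $\mu_0=(\rho-x)f$. Consider strategies with $\lambda=\lambda_0+\eta\sqrt f$ and $\mu=\mu_0-\eta\sqrt f$. Uniformly for bounded $\eta$, the independent variables
\[
U=\frac{V-\lambda_0}{\sqrt f},\qquad W=\frac{D-\mu_0}{\sqrt f}
\]
are asymptotically $N(\eta,x)$ and $N(-\eta,\rho-x)$. Let $J$ be a uniformly random voter. The probability that $J$ is misbehaving tends to $1/(1+x)$. Note also that $V-f$ is positive and of order $f$. So whenever delegated votes independently reach the misbehaving side with probability at most $f/m$ and none is lost, the good alternative wins with probability tending to one. We now give three rules for which
\begin{equation}\label{eq:prof}
1-P\to\frac{\Phi(-\sigma\eta)}{1+x}\quad\text{uniformly for bounded }\eta .
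\end{equation}

\emph{(a) A quota rule}, for $x<(\rho+1)/2$. If $\lambda_0d>\mu_0(m-f)$, all delegated votes go to $J$. Otherwise they are allocated uniformly. This rule is blind. Here $f+D-V$ is positive and of order $f$. Up to events of vanishing probability, failure therefore occurs exactly when $J$ is misbehaving and $W/(\rho-x)-U/x>0$. The last variable has limiting mean $-\sigma^2\eta$ and variance $\sigma^2$, where
\[
\sigma^2=\frac1x+\frac1{\rho-x}.
\]
This gives \eqref{eq:prof}.

\emph{(b) A popularity rule}, for $x<(\rho+1)/2$. Each delegated vote goes to $J$ with probability $\beta(m)$, and to a uniformly random voter otherwise. If $J$ is misbehaving, then
\[
\frac\nu\mu=\beta-(1-\beta)\frac{V-f}{V+f}.
\]
For $V\ge f$, any value of this ratio in $[0,1]$ is obtained by some $\beta\in[0,1]$. Put
\[
\delta=\frac{x-1}{\rho-x}\in(0,1),\qquad \ell=\frac{\rho-x}{\delta x}.
\]
Choose $\beta(m)$ so that the ratio equals $\delta+(1-\ell)(V-\lambda_0)/\mu_0$ whenever this number is in $[0,1]$ and $V=m-f\ge f$. Set $\beta(m)=0$ otherwise. The first case has probability tending to one. Since $\delta\mu_0=\lambda_0-f$, a misbehaving $J$ yields
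\[
\frac{\nu-k}{\sqrt f}=-\delta\eta-\ell U+o_P(1),\qquad\tau^2=\mu .
\]
In that case $(Y-k)/\sqrt f$ is asymptotically normal with mean $-(\delta+\ell)\eta$ and variance $\ell^2x+\rho-x$. If $J$ is well-behaving, the failure probability vanishes. So \eqref{eq:prof} holds with
\[
\sigma^2=\frac{(\delta+\ell)^2}{\ell^2x+\rho-x}=\frac1x+\frac{\delta^2}{\rho-x}.
\]

\emph{(c) The single-proxy rule}, for $x=(\rho+1)/2$. Now $f+D-V=(W-U)\sqrt f$. Up to events of vanishing probability, failure occurs exactly when $J$ is misbehaving and $W>U$. So \eqref{eq:prof} holds with $\sigma=2/\sqrt\rho$.

\textbf{Step 6: Proof of (ii) and (iii).} The derivative of $P(\lambda,n-\lambda)-c(\lambda-\lambda_0)$ with respect to $\lambda$ is $\Delta_V-\Delta_D-c$. Its interior local maxima are therefore equilibria. By \eqref{eq:prof}, this function converges, locally uniformly in $\eta$, to
\[
1-\frac{\Phi(-\sigma\eta)}{1+x}-\kappa\eta .
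\]
If $\kappa(1+x)/\sigma<\varphi(0)$, the limit has a strict local maximum at the $\eta^*>0$ with $\varphi(\sigma\eta^*)=\kappa(1+x)/\sigma$. Hence, for large $f$, there are equilibria with $\eta\to\eta^*$. Their failure probabilities tend to
\begin{equation}\label{eq:val}
\frac1{1+x}\,\psi\Big(\frac{\kappa(1+x)}\sigma\Big).
\end{equation}
As $\kappa\to0$, Mills' ratio gives $\psi(\kappa)\sim\kappa/\sqrt{2\log(1/\kappa)}$. The ratio of \eqref{eq:val} to $\psi(\kappa)$ thus tends to $1/\sigma$. For rule (c), this proves (iii).

For rules (a) and (b), let $x$ approach $1$ or $(\rho+1)/2$ after taking $\kappa\to0$. In (a), $\sigma^2$ approaches $\rho/(\rho-1)$ or $4\rho/(\rho^2-1)$. In (b), it approaches $1$ or $4\rho/(\rho^2-1)$. Therefore $\limsup_{\kappa\to0}L_{\mathcal C}/\psi(\kappa)\le1/\sqrt{K_{\mathcal C}}$. The matching lower bound follows from (i) and the same asymptotics for $\psi$. Finally, $K_{\rm pop}>1$ if and only if $\rho<2+\sqrt5$.
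\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unif}]
Let $\lambda_1=f+\frac32$ and consider an equilibrium with $\mu\ge\lambda+3f+6$. Then $n>\lambda_1$, so \eqref{eq:bench} and \eqref{eq:ram} give $q^*\ge Q(\lambda_1)>\frac12$.

\textbf{Case 1: $\lambda\le\lambda_1$.} We use a pairing argument similar to that of \citet{GMSb}. Under the uniform rule $w$ is nondecreasing in $v$, so $P\le P(\lambda_1,\mu)$. Let $e_k$ be the probability that the side with fewer voters wins, given $V=f+k$. Then
\[
Q(\lambda_1)-P(\lambda_1,\mu)=\sum_{k\ge1}p_{f+k}(\lambda_1)e_k-\sum_{k=1}^fp_{f-k}(\lambda_1)e_{-k}.
\]
For $1\le k\le f$, the side that trails by $k$ receives each delegated vote with probability $f/(2f+k)$ if $V=f+k$. If $V=f-k$, it does so with the smaller probability $(f-k)/(2f-k)$. Hence $e_k\ge e_{-k}$. The arithmetic--geometric mean inequality gives $p_{f+k}(\lambda_1)\ge p_{f-k}(\lambda_1)$. The terms with $k>f$ are positive, so $P<Q(\lambda_1)\le q^*$.

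\textbf{Case 2: $\lambda>\lambda_1$.} We show that $\Delta_D>0$. Write $k=v-f$, $m=v+f$ and $p_v=p_v(\lambda)$. Under the uniform rule $\nu=-\mu k/m$, so Lemma~\ref{lem:del} gives
\begin{equation}\label{eq:sum}
2\mu\Delta_D=\sum_{v\ge1}p_v\,h(v)\,\frac{k(\mu-m)}m,\qquad
h(v)=e^{-\mu}\Big(\frac fv\Big)^{k/2}I_{|k|}\Big(\mu\sqrt{1-k^2/m^2}\Big).
\end{equation}
Here $h(v)=\Pr(Y=k\mid V=v)$, which is zero for $v=0$. The modified Bessel function $I_j$ increases in its argument and decreases in $j\ge0$.

\emph{Terms with $v<2f$.} These vanish if $f=1$. For $f\ge2$, pair $v=f+k$ with $v=f-k$, where $1\le k\le f-1$. Both variable factors of $h$ are larger at $f+k$, so $h(f+k)\ge h(f-k)$. The pair therefore has a nonnegative sum if
\[
R_k:=\frac{p_{f+k}}{p_{f-k}}\prod_{N}\frac{N-k}{N+k}\ge1,
\]
where $N$ runs over $2f$ and $\mu-2f$. Note that $\mu-2f\ge2f+7$. With $R_0=1$ and $\xi=(k-\frac12)^2$,
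\[
\frac{R_k}{R_{k-1}}=\frac{\lambda^2}{(f+\frac12)^2-\xi}\prod_N\frac{(N-\frac12)^2-\xi}{(N+\frac12)^2-\xi}.
\]
For $f\ge2$, $N\ge2f$ and $\xi\ge\frac14$, we have $(N-\frac12)^2-\xi\ge2[(f+\frac12)^2-\xi]$. Logarithmic differentiation then shows that the ratio increases in $\xi$, so it is at least $R_1$. Since $\lambda^2>(f+1)(f+2)$,
\[
R_1\ge\frac{f+2}{f}\cdot\frac{2f-1}{2f+1}\cdot\frac{f+3}{f+4}=1+\frac{3f-6}{f(2f+1)(f+4)}\ge1 .
\]
Thus all $R_k\ge1$.

\emph{Terms with $v\ge2f$.} The positive function $h(v)k/m$ decreases on this range. Indeed, the Bessel factor decreases, and the other factors change from $v$ to $v+1$ by a ratio of at most
\[
\sqrt{\frac f{2f+1}}\,\Big(1+\frac2{3f+1}\Big)<1 .
\]
The function $\mu-m$ also decreases. Its mean given $V\ge2f$ is positive, because
\[
\E[V\mathbf 1_{V\ge2f}]=\lambda\Pr(V\ge2f)+2fp_{2f}
\]
implies $\E[V+f\mid V\ge2f]\le\lambda+3f<\mu$. Two decreasing functions of $V$ are nonnegatively correlated, so this part of \eqref{eq:sum} is positive.

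We conclude that $\Delta_D>0$, and hence $\Delta_V=c+\Delta_D>c$. If $P<\frac12$, then $P<q^*$ already. Otherwise let $Q(y_0)=P$. Lemma~\ref{lem:slope} gives $Q'(y_0)>c$. Moreover $y_0<n$, because $w(0,d)<g(d,f)$ for $d\ge f$ and $\mu>0$. The strict form of \eqref{eq:bench} gives $P<q^*$.

\textbf{Cases (i) and (ii).} An equilibrium that violates $\mu\ge\lambda+3f+6$ has $\lambda>(n-3f-6)/2$. Given $V=v>f$, the misbehaving side can tie or win only if a random walk that steps up with probability $f/(v+f)$ reaches $v-f$. This has probability at most $(f/v)^{v-f}$. As in \eqref{eq:crude}, an equilibrium with $\lambda>0$ therefore satisfies
\[
c\le\Pr\nolimits_\lambda(V<j)+(f/j)^{j-f}\quad\text{for every integer }j>f.
\]
For fixed $f$ and $c$, this fails if $j$ and then $n$ are chosen large, which proves (i). In (ii), a violation would require $\lambda>9$. Taking $j=5$ would give $c\le0.055+0.064<0.14$, a contradiction. Finally, $Q'(f+\frac32)$ exceeds $0.143$ for both $f=1$ and $f=2$.
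\end{proof}

\end{document}
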